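# Limits of Regularization in the Contraction Analysis of Multi-Modal Piecewise Smooth Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that regularization can destroy the contraction of a piecewise smooth (PWS) system when two switching manifolds intersect. The regularizations considered are convex blendings of the modes, with locally Lipschitz weights that depend only on the switching functions. A globally contracting system in $\mathbb R^3$ with two orthogonal switching planes is constructed such that no sufficiently narrow blending preserves contraction for both the system and its mirror image. For every fixed blending scheme, there are also contracting systems whose regularizations have spurious equilibria, at a distance that vanishes arbitrarily slowly with the layer width $\epsilon$. For the bilinear regularization of Liu, Borchhardt and Stursberg, arbitrarily slow convergence occurs even if all modes contract in the Euclidean norm. In contrast, their matrix measure conditions on the modes and the jumps, imposed globally, are shown to give an error $O(\epsilon)$ for any number of transversal switching manifolds.

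## 1. Introduction

The solutions of a contracting system forget their initial states at a uniform exponential rate. For smooth systems, this is usually verified by a matrix measure of the Jacobian, see Lohmiller and Slotine (1998). For discontinuous systems, the work by Fiore et al. (2016) proposed to smooth the vector field in a layer of width $\epsilon$, to prove contraction of the smoothed system, and to let $\epsilon\to0$. That paper treats one switching manifold and states an approximation error $O(\epsilon)$. Liu et al. (2025) extended the method to several disjoint manifolds, and to two manifolds in the plane whose intersection is crossed by the solutions. Their approximation lemmas contain no rate.

Regularization at intersections has been studied by Alexander and Seidman (1998), Jeffrey (2014), Guglielmi and Hairer (2015), Dieci and Elia (2015), and Kaklamanos and Kristiansen (2019). These papers mainly address which of several sliding motions is selected, and which dynamics is hidden inside the layer. If the Filippov solution is unique, no selection is needed, and convergence on bounded time intervals follows from Filippov (1988, §8).

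Rates are known under further structure. A one-sided Lipschitz condition gives the order $1/2$, see Donchev and Farkhi (1998), and a componentwise version gives the order one for Euler's method, see Lempio and Veliov (1998). Sharifnassab and Golestani (2019) obtained the order one for subgradient flows of convex functions with finitely many linear pieces. They also showed that the underlying sensitivity bound fails for infinitely many pieces.

These results leave open whether contraction itself survives regularization, and whether it implies any rate. After the definitions in Sec. 2, both questions are answered negatively in Sec. 3 for dimensions $n\ge3$. The obstruction is topological and cannot be removed by a better transition function. Sec. 4 proves the complementary first-order estimate under the matrix measure conditions and transversality. Sec. 5 contains two explicit examples, and Sec. 6 concludes the paper.

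## 2. Contracting PWS Systems and Their Regularization

Let $H=(H_1,\dots,H_m):\mathbb R^n\to\mathbb R^m$ be smooth, meaning $C^\infty$. Except in Example 2, the switching manifolds $\Sigma_i=\{H_i=0\}$ are *transversal*: at each point, the gradients of those $H_i$ which vanish there are linearly independent. Given smooth vector fields $f_\sigma$ on $\mathbb R^n$ for $\sigma\in\{+,-\}^m$, consider
$$
\dot x=f_\sigma(x),\qquad x\in\mathcal S_\sigma:=\{x\mid \sigma_iH_i(x)>0\text{ for all }i\}. \tag{1}
$$
A *Filippov solution* is an absolutely continuous function with $\dot x=\sum_\sigma\lambda_\sigma(t)f_\sigma(x)$ almost everywhere (a.e.). The $\lambda_\sigma\ge0$ are measurable, sum to one, and vanish unless $x(t)\in\bar{\mathcal S}_\sigma$. It is used repeatedly below that an absolutely continuous function has derivative zero a.e. on each of its level sets.

A system is *contracting* in a forward invariant set $\mathcal C$ if there are $\alpha,c>0$ such that all solutions starting in $\mathcal C$ satisfy
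$$
\|x_a(t)-x_b(t)\|\le\alpha e^{-ct}\|x_a(0)-x_b(0)\|,\qquad t\ge0, \tag{2}
$$
in the Euclidean norm. This includes forward uniqueness. The following regularity requirement is taken from Fiore et al. (2016) and Liu et al. (2025).

**Assumption 1.** Let $\sigma$ and $\nu$ differ only in the entry $i$. At each point of $\bar{\mathcal S}_\sigma\cap\bar{\mathcal S}_\nu\cap\mathcal C$, at least one of $\nabla H_if_\sigma$ and $\nabla H_if_\nu$ is nonzero, and the two fields do not both point away from $\Sigma_i$.

### 2.1 Blendings

**Definition 1.** A *blending of width $\epsilon$* is a family of locally Lipschitz functions $W_\sigma:\mathbb R^m\to[0,1]$ with sum one, such that $W_\sigma(h)=0$ whenever $\sigma_ih_i\le-\epsilon$ for some $i$. The associated regularization of (1), with solutions $x_\epsilon(t)$, is
$$
\dot x=\sum_\sigma W_\sigma(H(x))f_\sigma(x). \tag{3}
$$
A *scheme* is a fixed blending of width one, used in the form $W_\sigma(h/\epsilon)$.

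No symmetry, monotonicity or product structure is required. The *$\phi$-regularization* used by Liu et al. (2025) at intersections is the scheme
$$
W_\sigma(\xi)=\prod_i\frac{1+\sigma_i\phi(\xi_i)}2,\qquad \phi(s)=\max\{-1,\min\{1,s\}\}.
$$

### 2.2 Matrix Measure Conditions

For $Q\succ0$, let $\mu_Q(A)$ be the largest eigenvalue of the symmetric part of $QAQ^{-1}$. The *mode condition* with rate $c>0$ is
$$
\mu_Q\Big(\frac{\partial f_\sigma}{\partial x}(x)\Big)\le-c,\qquad x\in\bar{\mathcal S}_\sigma. \tag{4}
$$
The *jump condition* is
$$
\mu_Q\big((f_\sigma(x)-f_\nu(x))\nabla H_i(x)\big)\le0,\qquad x\in\bar{\mathcal S}_\sigma\cap\bar{\mathcal S}_\nu, \tag{5}
$$
for all $\sigma,\nu$ which differ only in that $\sigma_i=+$ and $\nu_i=-$. The hypotheses of Theorem 5 in Liu et al. (2025), with $\mathcal C=\mathbb R^2$, contain (4). They imply (5) by adding the inequalities on the manifolds in pairs and using subadditivity of $\mu_Q$.

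## 3. Contracting PWS Systems with Two Intersecting Switching Planes

In this section $m=2$, $x=(h,z)\in\mathbb R^2\times\mathbb R^k$ with $k\ge1$, and $H(x)=h=(x_1,x_2)$. The *mirror image* of a system is obtained by the substitution $x_1\mapsto-x_1$. Up to this substitution, regularizing the mirror image with $W$ is the same as regularizing the original system with the blending
$$
W^R_{\sigma_1,\sigma_2}(x_1,x_2):=W_{-\sigma_1,\sigma_2}(-x_1,x_2).
$$
The first lemma, a relative of Lebesgue's covering theorem, shows that every blending mixes two opposite modes in prescribed proportions.

**Lemma 1.** *Let $W$ be a blending of width $\epsilon$, and let $\theta:[-\epsilon,\epsilon]\to(0,\frac12)$ be continuous. After replacing $W$ by $W^R$ if necessary, there is a point $h^*=(x_1^*,x_2^*)\in[-\epsilon,\epsilon]^2$ with*
$$
W_{++}(h^*)=\theta(x_2^*),\qquad W_{--}(h^*)=\tfrac12-\theta(x_2^*).
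$$

*Proof.* On the square $[-\epsilon,\epsilon]^2$, consider
$$
G(h)=\big(\min\{W_{++},W_{-+}\}-\theta(x_2),\ \ W_{++}+W_{--}-\tfrac12\big).
$$
On each side of the square, only the two adjacent modes can have positive weight, and exactly one of them is $++$ or $--$. Hence $G_2=0$ on a side only if both weights equal $\frac12$. In this case $G_1=\frac12-\theta>0$ on the side $x_2=\epsilon$, and $G_1=-\theta<0$ on the other sides.

Thus $G\ne0$ on the boundary. The same argument applies throughout the linear homotopy from $W$ to the weights which are affine on each side and satisfy $W_\sigma=1$ at the corner $\epsilon\sigma$. For these weights, the boundary loop of $G$ meets the positive horizontal half-axis exactly once, and crosses it. Its winding number is $\pm1$, so the original map $G$ has a zero in the square.

At this zero, $W_{++}+W_{--}=W_{-+}+W_{+-}=\frac12$. If the minimum is attained by $W_{++}$, the claim holds for $W$. Otherwise it holds for $W^R$. □

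The systems below have a mode $--$ which Filippov solutions leave for good, but which a blending can keep active. With $\chi_\sigma$ the indicator function of $\mathcal S_\sigma$ and $\mathbf 1=(1,1)^T$, consider
$$
\begin{aligned}
\dot h&=-h+(1-\kappa\chi_{++})\mathbf 1+(1-\chi_{--})\,\delta(z)\,v,\\
\dot z&=-z+\chi_{--}\,g(x_2,z).
\end{aligned} \tag{6}
$$
Here $\kappa>1$, $v\in[-1,1]^2$ with $v_1\ne v_2$, and the functions $\delta:\mathbb R^k\to\mathbb R$ and $g:\mathbb R^{1+k}\to\mathbb R^k$ are smooth with $\delta(0)=0$. Filippov solutions satisfy (6) with $\lambda_\sigma$ in place of $\chi_\sigma$, and regularized solutions satisfy it with $W_\sigma(h)$.

**Assumption 2.** The set $\mathcal C=\mathbb R^2\times Z$ is forward invariant for (6) and contains the origin. On $\mathcal C$, the following hold:

1. $|\delta|\le\frac12$, $g$ is bounded, and $\delta$ and $g$ are Lipschitz.
2. $g(x_2,\cdot)$ is $\frac12$-Lipschitz for $x_2\le-1$.
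3. Along every Filippov solution, $\lambda_{--}g=0$ for almost all $t$ with $\delta(z(t))=0$.

Item 3 is automatic if $\delta$ vanishes only at the origin, since then $z=\dot z=0$ for almost all such $t$.

**Lemma 2.** *Under Assumption 2, the system (6) satisfies Assumption 1 and is contracting in $\mathcal C$ with rate $\frac14$. All Filippov solutions in $\mathcal C$ converge to the origin.*

*Proof.* Each of the four switching half-planes borders $\mathcal S_{+-}$ or $\mathcal S_{-+}$. On $\Sigma_i$, every field other than $f_{++}$ has $i$-th component at least $\frac12$. In particular, the field on the side $x_i<0$ points strictly towards $\Sigma_i$, which gives Assumption 1. Solutions exist for all $t\ge0$, since the fields grow at most linearly. The origin is an equilibrium, with $\lambda_{++}=1/\kappa$ and $\lambda_{+-}=1-1/\kappa$. It remains to prove (2).

*Step 1: the mode $--$ acts only initially.* In $\mathcal S_{--}$ one has $\dot h=\mathbf 1-h$, so $\max\{x_1,x_2\}$ increases while it is negative. A solution therefore lies in $\mathcal S_{--}$ exactly for $t<\tau$, where
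$$
e^\tau=\max\big\{1,\ 1-\max\{x_1(0),x_2(0)\}\big\}. \tag{7}
$$
For $t>\tau$, a weight $\lambda_{--}>0$ requires $x(t)\in\partial\mathcal S_{--}$.

For almost all $t$ with $x_1=0>x_2$, one has both $\dot x_1=0$ and, since $\lambda_{++}=0$, $\dot x_1\ge\frac12$. These times thus form a null set. The same holds for $x_2=0>x_1$.

For almost all $t$ with $h=0$, one has $\dot h=0$. As $\mathbf 1$ and $v$ are linearly independent, this gives $\lambda_{++}=1/\kappa$ and $(1-\lambda_{--})\delta(z)=0$. Hence $\lambda_{--}<1$ and $\delta(z)=0$, and item 3 gives $\lambda_{--}g=0$.

Consequently, $\lambda_{--}$ can be replaced in (6) by the indicator $\chi(t)$ of $[0,\tau)$. With $d=x_1-x_2$, every Filippov solution satisfies a.e.
$$
\begin{aligned}
\dot z&=-z+\chi\, g(x_2,z),\\
\dot d&=-d+(v_1-v_2)(1-\chi)\delta(z),\\
\dot x_2&=-x_2+1-\kappa\lambda_{++}+v_2(1-\chi)\delta(z).
\end{aligned} \tag{8}
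$$

*Step 2: the variables $z$ and $d$.* Let $x,x'$ be two solutions with $\tau\le\tau'$, and put $\Delta=\|x(0)-x'(0)\|$. By (7), $\int_\tau^{\tau'}e^t\,dt\le\Delta$. For $t<\tau$ one has $|x_2-x_2'|\le e^{-t}\Delta$. The set $J=\{t<\tau\mid x_2(t)>-1\}$ has length at most $\ln2$.

Let $L$ bound $\|g\|$ and the Lipschitz constants of $g$ and $\delta$. Then, a.e.,
$$
\frac d{dt}\|z-z'\|\le\big(-\tfrac12+L\,1_J\big)\|z-z'\|+Le^{-t}\Delta+L\,1_{[\tau,\tau']}.
$$
Gronwall's inequality gives $\|z-z'\|\le2^L(1+3L)e^{-t/2}\Delta$.

The function $p=(1-\chi)\delta(z)-(1-\chi')\delta(z')$ satisfies $|p|\le L\|z-z'\|+\frac12 1_{[\tau,\tau']}$. Therefore
$$
P:=\int_0^\infty e^{t/4}|p(t)|\,dt\le C\Delta,
$$
with $C$ depending only on $L$. By (8), $e^{t/4}|d-d'|\le M:=2\Delta+2P$.

*Step 3: the variable $x_2$.* Suppose that $x_2-x_2'>|d-d'|$ at some time. Then $x_1>x_1'$ and $x_2>x_2'$. If $\lambda'_{++}>0$, it follows that $x\in\mathcal S_{++}$ and $\lambda_{++}=1$. Thus $\lambda_{++}\ge\lambda'_{++}$ in either case. The same holds with the two solutions exchanged.

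By (8), the derivative of $e^{t/4}|x_2-x_2'|$ is therefore at most $e^{t/4}|p|$ a.e. where this function exceeds $M$. Its initial value is at most $M$, so it never exceeds $M+P$. Together with Step 2, this proves (2). □

From now on, $\eta$ is a smooth function which equals one on $[-\frac14,\frac14]$ and vanishes outside $(-\frac13,\frac13)$. The two lemmas lead to a single system which, together with its mirror image, defeats all narrow blendings.

**Theorem 1.** *Consider (6) in $\mathbb R^3$ with*
$$
\kappa=3,\qquad v=(1,0)^T,\qquad\delta(z)=\tfrac12\tanh z,\qquad g(x_2,z)=\frac{6\,\eta(x_2)\eta(z)\,z}{1+2x_2}.
$$
*This system and its mirror image satisfy Assumption 1 and are contracting in $\mathbb R^3$. For every blending of width $\epsilon\le\frac1{40}$, the regularization of at least one of them is not contracting: there are no $\alpha,c>0$ for which (2) holds for all initial states in $[-1,1]^3$.*

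*Proof.* The function $g$, taken to be zero where $\eta(x_2)=0$, is smooth and compactly supported. Assumption 2 holds with $Z=\mathbb R$, so Lemma 2 gives the first claim.

Apply Lemma 1 with $\theta(s)=(1-s)/3$. After passing to the mirror image if necessary, there is $h^*\in[-\epsilon,\epsilon]^2$ with
$$
3W_{++}(h^*)=1-x_2^*,\qquad 6W_{--}(h^*)=1+2x_2^*.
$$
At a point $(h^*,z)$ with $|z|\le\frac14$, the regularized field is
$$
\dot x_1=x_2^*-x_1^*+(1-W_{--}(h^*))\delta(z),\qquad\dot x_2=0,\qquad\dot z=0.
$$
Since $|x_1^*-x_2^*|/(1-W_{--}(h^*))\le4\epsilon<\delta(\frac14)$, there is an equilibrium $(h^*,z^*)$ with $|z^*|<\frac14$.

If $z^*\ne0$, then (2) fails, because the plane $z=0$ is invariant and its solutions cannot approach this equilibrium.

If $z^*=0$, suppose that (2) holds. The solution starting at $(h^*,z_0)$ with small $z_0\neq0$ then stays near the equilibrium and converges to it exponentially. Along this solution,
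$$
\dot z=\Big(\frac{6W_{--}(h)}{1+2x_2}-1\Big)z,
$$
and the coefficient tends to zero. Hence $t^{-1}\ln|z(t)|\to0$, which is a contradiction. □

The regularization error is considered next. Let $\omega:(0,1]\to(0,\infty)$ be any function with $\omega(\epsilon)\to0$ as $\epsilon\to0$.

**Lemma 3.** *There is a smooth function $\rho:\mathbb R\to[0,\frac18]$ which vanishes on $(-\infty,0]$, is strictly increasing on $[0,\infty)$, and satisfies $\rho'\le\frac18$ and $\rho(\omega(\epsilon))\le\epsilon/8$ for all $\epsilon\in(0,1]$.*

*Proof.* Choose $\epsilon_j\in(0,1]$ such that $\omega\le2^{-j}$ on $(0,\epsilon_j]$. Let $\psi(s)=e^{-1/s}$ for $s>0$ and $\psi(s)=0$ otherwise, and put
$$
\rho(r)=\tfrac18\sum_{j\ge1}2^{-j}\epsilon_j\,\psi(r-2^{-j}).
$$
Every derivative of $\psi$ is bounded, and $0\le\psi,\psi'\le1$. This gives all properties but the last. The $j$-th term is nonzero at $r=\omega(\epsilon)$ only if $\epsilon_j<\epsilon$, which gives the last one. □

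**Theorem 2.** *Let a scheme, a function $\omega$ as above, and a smooth tangent vector field $Y$ on the unit sphere of $\mathbb R^k$ be given. There is a system (1) in $\mathbb R^{k+2}$, with switching planes $x_1=0$ and $x_2=0$, which has the following properties:*

1. *It satisfies Assumption 1 and is contracting in $\mathbb R^{k+2}$, with equilibrium $0$.*
2. *For all sufficiently small $\epsilon$, its regularization has an invariant $(k-1)$-sphere of radius $r_\epsilon>\omega(\epsilon)$. The flow on this sphere is that of $Y$, up to constant rescalings of space and time.*

*For $k=1$, the regularization thus has two equilibria whose distance from the origin exceeds $\omega(\epsilon)$.*

*Proof.* By Lemma 1, and after passing to mirror images if necessary, the set where $W_{++}W_{--}>0$ is nonempty. It is open and contained in $(-1,1)^2$, so it contains a point $v$ with $v_1\ne v_2$. Put $\kappa=1/W_{++}(v)>1$ and $K=1/W_{--}(v)>1$, and define
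$$
\delta(z)=\rho(\|z\|),\qquad
g(x_2,z)=K\eta(x_2)\eta(\|z\|)\Big(z+e^{-1/\|z\|^2}\,Y\big(z/\|z\|\big)\Big).
$$
Both functions are smooth at $z=0$, where they vanish. Assumption 2 holds with $Z=\mathbb R^k$, and Lemma 2 gives item 1.

For small $\epsilon$, define $r_\epsilon$ by $(1-1/K)\rho(r_\epsilon)=\epsilon$. Then $r_\epsilon\to0$, and $r_\epsilon>\omega(\epsilon)$ by Lemma 3. Once $\epsilon,r_\epsilon\le\frac14$, the regularized field on the sphere $\{h=\epsilon v,\ \|z\|=r_\epsilon\}$ is
$$
\dot h=-\epsilon v+(1-1/K)\rho(r_\epsilon)v=0,\qquad
\dot z=e^{-1/r_\epsilon^2}\,Y(z/r_\epsilon).
$$
This proves item 2. □

In Theorems 1 and 2, the mode $--$ has an expanding direction. For the $\phi$-regularization, slow convergence also occurs without such a direction, and from every initial state.

**Theorem 3.** *For each of the following two statements, there is a system (6) which satisfies Assumption 1, satisfies the mode condition (4) with $Q=I$ and $c=\frac12$, and is contracting in the stated set $\mathcal C$. The estimates hold for its $\phi$-regularization, for all sufficiently small $\epsilon$ and all $x_\epsilon(0)=x(0)\in\mathcal C$.*

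*(a) For given $\omega$, with $\mathcal C=\mathbb R^3$:*
$$
\limsup_{t\to\infty}\|x_\epsilon(t)-x(t)\|>\omega(\epsilon).
$$

*(b) For given $n\ge3$, with affine modes and $\mathcal C=\mathbb R^2\times[0,1]^{n-2}$:*
$$
\limsup_{t\to\infty}\|x_\epsilon(t)-x(t)\|>\tfrac14\,\epsilon^{1/(n-2)}.
$$

*Proof.* Let $\kappa=4$ and $v=(1,0)^T$. For (a), take $k=1$, $g=1$ and $\delta(z)=\rho(|z|)$. For (b), take $k=n-2$ and
$$
g(z)=(1,\tfrac12z_1,\dots,\tfrac12z_{k-1})^T,\qquad\delta(z)=\tfrac12z_k.
$$
Every Jacobian has the form $-I+N$ with $\|N\|\le\frac12$, so (4) holds.

Assumption 2 is immediate in (a). In (b), variation of constants shows, one coordinate after the other, that $[0,1]^k$ is invariant for any weight of the mode $--$ with values in $[0,1]$. Items 1 and 2 are then clear.

For item 3 in (b), let $E$ be the set of times with $z_k=0$ and $\lambda_{--}>0$. If $z_j=0$ a.e. on $E$, then $\dot z_j=0$ a.e. on $E$. For $j\ge2$ this gives $z_{j-1}=0$ a.e. on $E$, and for $j=1$ it gives $\lambda_{--}=0$ a.e. on $E$. Hence $E$ is a null set. Lemma 2 now applies in both cases, and $x(t)\to0$.

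Along a regularized solution, put $a=\frac12(1+\phi(x_1/\epsilon))$, $b=\frac12(1+\phi(x_2/\epsilon))$ and $w=(1-a)(1-b)$. Then $\delta\ge0$, $|a-b|\le|d|/(2\epsilon)$, and
$$
\dot d=-d+(1-w)\delta(z),\qquad\dot x_2=-x_2+1-4ab,\qquad\dot z_1=-z_1+w.
$$
These equations yield the implication
$$
\limsup_{t\to\infty}\delta(z(t))\le\frac\epsilon8\quad\Longrightarrow\quad\liminf_{t\to\infty}z_1(t)\ge\frac3{32}. \tag{9}
$$
Indeed, the premise gives $|d|\le\epsilon/4$, and thus $|a-b|\le\frac18$, for large $t$. If then $x_2\ge\epsilon/4$, one has $b\ge\frac58$, $a\ge\frac12$ and $\dot x_2\le-\frac14$. Eventually, therefore, $x_2\le\epsilon/4$, so that $b\le\frac58$, $a\le\frac34$ and $w\ge\frac3{32}$.

Let $R=\limsup_{t\to\infty}|z_1(t)|$, which is a lower bound for the asymptotic error. In (a), suppose that $R\le\omega(\epsilon)<\frac3{32}$. Lemma 3 gives the premise of (9), whose conclusion contradicts $R<\frac3{32}$.

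In (b), $R=\limsup_{t\to\infty}\int_0^te^{s-t}w(s)\,ds$, and for $j\ge2$,
$$
z_j(t)=e^{-t}z_j(0)+\tfrac12\int_0^te^{s-t}w(s)z_{j-1}(s)\,ds.
$$
Hence $\limsup z_j\le\frac R2\limsup z_{j-1}$, and $\limsup\delta\le(R/2)^k$. If $R\le\frac14\epsilon^{1/k}<\frac3{32}$, then (9) again gives a contradiction. □

**Remark 1.** The systems in Theorems 1 and 2 have no ambiguous sliding vector. By Step 1 of Lemma 2, the convex hull of the four fields at $(0,z)$ contains a vector tangent to the intersection only for $z=0$. This vector is zero, because $g(0,0)=0$. The effect is therefore distinct from the selection problem discussed in Sec. 1. It does not contradict Liu et al. (2025), since the systems are not planar and violate the crossing assumption made there.

## 4. PWS Systems with Transversal Manifolds under the Jump Condition

This section shows that (4) and (5) together exclude slow convergence, for arbitrary $n$ and $m$. Neither Assumption 1 nor a crossing assumption is needed. After the change of variables $x\mapsto Qx$, one may take $Q=I$. By Lemma 1 of Fiore et al. (2016), (5) then means
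$$
f_\sigma(x)-f_\nu(x)=-\beta(x)\nabla H_i(x)^T,\qquad\beta(x)\ge0. \tag{10}
$$
The constants $C$ below may change from line to line, but do not depend on $\epsilon$ or on the blending. The first step is the classical one-sided Lipschitz argument.

**Lemma 4.** *Under (4) and (5) with $Q=I$, the estimate (2) holds in $\mathbb R^n$ with $\alpha=1$. For $x_\epsilon(0)=x(0)$ in a compact set and small $\epsilon$, both solutions stay in a fixed compact set $B$ and satisfy $\|x(t)-x_\epsilon(t)\|^2\le C\epsilon$ for all $t\ge0$.*

*Proof.* For any two modes, $x\in\bar{\mathcal S}_\sigma$ and $y\in\bar{\mathcal S}_\nu$ satisfy
$$
(x-y)^T(f_\sigma(x)-f_\nu(y))\le-c\|x-y\|^2. \tag{11}
$$
By continuity, it suffices to show this for points of the open regions. By Sard's theorem, after an arbitrarily small translation the segment from $y$ to $x$ avoids all intersections and crosses the manifolds transversally, hence finitely often. Along the segment, the inner product of the vector field with $x-y$ has derivative at most $-c\|x-y\|^2$ by (4), and nonpositive jumps by (10). This proves (11), and thus (2). With $y$ fixed, (11) also shows that Filippov solutions from a compact set are uniformly bounded.

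Let $B$ be a closed ball containing all points within distance one of these solutions. If $y\in B$ and $W_\nu(H(y))>0$, then for small $\epsilon$ there is a point
$$
y_\nu\in\bar{\mathcal S}_\nu\quad\text{with}\quad\|y_\nu-y\|\le C\epsilon. \tag{12}
$$
To find it, cover $B$ by finitely many charts in which the vanishing $H_i$ are coordinates, and set the coordinates of the wrong sign to zero.

Put $q=x-x_\epsilon$. Its derivative is a convex combination of vectors $f_\sigma(x)-f_\nu(x_\epsilon)$ with $x\in\bar{\mathcal S}_\sigma$ and $W_\nu>0$. By (11) and (12), $q^T\dot q\le-c\|q\|^2+C\epsilon$ as long as $\|q\|\le1$. The claim follows for small $\epsilon$. □

The order one is obtained from a norm adapted to the normals. This device comes from the polyhedral Skorokhod problem, see Dupuis and Ishii (1991) and Krejčí and Vladimirov (2001).

Let $n_i$, $i\in A\subseteq\{1,\dots,m\}$, be linearly independent unit vectors. For $I\subseteq A$, let $P_I$ be the orthogonal projector onto $\{n_i\mid i\in I\}^\perp$. Choose $s\in(0,1]$ with $\|P_In_i\|\ge s$ whenever $i\in A\setminus I$. Put $a_0=0$, $a_j=(s/4)^{m-j}$ for $1\le j\le m$, and
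$$
V(q)=\max_{I\subseteq A}\,(1+a_{|I|}^2)\|P_Iq\|^2,\qquad\text{so that}\quad\|q\|^2\le V(q)\le2\|q\|^2. \tag{13}
$$

**Lemma 5.** *Let $q\neq0$, let $I$ attain the maximum in (13), and put $u=P_Iq$. Then $n_i^Tu=0$ for $i\in I$. For $i\in A\setminus I$, the numbers $n_i^Tu$ and $n_i^Tq$ have the same sign, and $|n_i^Tq|\ge sa_1\|q\|/8$.*

*Proof.* The first claim holds by definition. Let $i\in A\setminus I$, $a=a_{|I|}$ and $a'=a_{|I|+1}$, so that $a\le sa'/4$. Comparison with the empty set gives $\|q\|^2\le(1+a^2)\|u\|^2$. Hence $\|u\|\ge\|q\|/2$ and
$$
\|q-u\|\le a\|u\|\le\tfrac14sa'\|u\|.
$$
Moreover, $\|P_{I\cup\{i\}}q\|^2=\|u\|^2-(n_i^Tu)^2/\|P_In_i\|^2$. Comparison with $I\cup\{i\}$ thus gives
$$
(n_i^Tu)^2\ge s^2\,\frac{a'^2-a^2}{1+a'^2}\|u\|^2\ge\big(\tfrac12sa'\|u\|\big)^2.
$$
The two displayed inequalities imply the remaining claims. □

**Theorem 4.** *Let the switching manifolds be transversal, and let (4) and (5) hold on $\mathbb R^n$. Then (1) is contracting with rate $c$. For every compact set $\mathcal K$ there are $C,\epsilon_0>0$ such that*
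$$
\sup_{t\ge0}\|x(t)-x_\epsilon(t)\|\le C\epsilon
$$
*for every blending of width $\epsilon\le\epsilon_0$ and all $x_\epsilon(0)=x(0)\in\mathcal K$.*

*Proof.* Contraction follows from Lemma 4. Let $B$ be the compact set which that lemma assigns to $\mathcal K$. The error is first estimated on a short time interval, for a common initial state in $B$.

Fix $x^0\in B$, and put $A=\{i\mid H_i(x^0)=0\}$. Take a chart in which the $H_i$, $i\in A$, are coordinates, and a small coordinate ball $U$ around $x^0$ whose closure meets no other manifold. Let $n_i(x)=\nabla H_i(x)^T/\|\nabla H_i(x)\|$. The projectors $P_I(x)$ are smooth, and $s$ can be chosen uniformly on $U$.

Let $x(t)$ and $y(t)=x_\epsilon(t)$ start at the same point near $x^0$. Velocities are bounded, so these solutions and the points $y_\nu$ in (12) stay in $U$ up to a time $T>0$, uniformly for small $\epsilon$. Put $q=x-y$. Lemma 4, applied to initial states in $B$, gives $\|q\|^2\le C\epsilon$.

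Suppose that $x\in\bar{\mathcal S}_\sigma$ and $W_\nu(H(y))>0$, and let $D=\{i\in A\mid\sigma_i\ne\nu_i\}$. Then
$$
f_\sigma(x)-f_\nu(y)=r-\sum_{i\in D}\beta_i\sigma_in_i(x),\qquad\beta_i\ge0,\qquad\|r\|\le C(\|q\|+\epsilon). \tag{14}
$$
To see this, join $y_\nu$ to $x$ by a segment in the chart. For generic endpoints in the open regions, it crosses each $\Sigma_i$ with $i\in D$ once, at distinct points, and no other manifold. By (10), the jumps are bounded nonnegative multiples of $-\sigma_in_i$. The variation of the fields and normals along the segment, and the replacement of $y_\nu$ by $y$, contribute to $r$. Arbitrary endpoints are obtained as limits, since the $\beta_i$ are bounded.

For $i\in D$, one has $\sigma_iH_i(x)\ge0$ and $\sigma_iH_i(y)<\epsilon$. Taylor's formula gives
$$
\sigma_in_i(x)^Tq\ge-C(\epsilon+\|q\|^2)\ge-C\epsilon. \tag{15}
$$
Let $\|q\|\ge C_1\epsilon$ with $C_1$ sufficiently large. Then (15) and Lemma 5 force $\sigma_in_i^Tu\ge0$ for all $i\in D$. By (14) and convexity, $u^T\dot q\le C\|q\|^2$.

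Evaluate $V$ along the solutions, with the projectors $P_I(x(t))$. For almost all $t$, its derivative equals that of a maximizing term. Therefore
$$
\dot V=(1+a_{|I|}^2)\big(2u^T\dot q+q^T\dot P_Iq\big)\le CV
$$
a.e. where $V\ge2C_1^2\epsilon^2$. Since $V=0$ initially, $\|q(t)\|\le C\epsilon$ on $[0,T]$. By compactness, the same $T$ and $C$ can be used for all initial states in $B$.

Finally, let the initial state lie in $\mathcal K$. On $[jT,(j+1)T]$, compare both solutions with the Filippov solution starting at $x_\epsilon(jT)\in B$. The local estimate and Lemma 4 give
$$
\|q(jT+t)\|\le e^{-ct}\|q(jT)\|+C\epsilon,\qquad0\le t\le T.
$$
Summation of the geometric series completes the proof. □

**Remark 2.** The bound zero in (5) cannot be replaced by any positive number, even if contraction is assumed in addition. The system of Theorem 3(a) has bounded jumps. For $0<\gamma<1$, the fields $\gamma f_\sigma(x/\gamma)$ still satisfy (2) and (4), while the jumps are multiplied by $\gamma$. Their regularization error exceeds $\gamma\,\omega(\epsilon/\gamma)$, and $\omega$ is arbitrary.

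## 5. Examples

### 5.1 Example 1

The construction of Theorem 2 is carried out for the $\phi$-regularization in $\mathbb R^3$. At $v=(\frac13,0)^T$, the weights are $W_{++}=\frac13$ and $W_{--}=\frac16$. Take (6) with this $v$ and
$$
\kappa=3,\qquad g=6\eta(x_2)\eta(z)z,\qquad\delta(z)=\tfrac12e^{-1/z^2}.
$$
By Lemma 2, all Filippov solutions contract towards the origin. For $\epsilon\le10^{-8}$, the regularization has the equilibria
$$
\big(\epsilon/3,\ 0,\ \pm r_\epsilon\big),\qquad r_\epsilon=\Big(\ln\frac5{12\epsilon}\Big)^{-1/2}.
$$
The widths $\epsilon=10^{-8}$, $10^{-16}$ and $10^{-100}$ give $r_\epsilon\approx0.24$, $0.17$ and $0.066$, respectively.

### 5.2 Example 2

Transversality cannot be omitted from Theorem 4. In $\mathbb R^2$, let
$$
H_1=x_2+x_1^2,\qquad H_2=x_2-x_1^2,\qquad f_\sigma(x)=-x-\sigma_1\nabla H_1^T-\sigma_2\nabla H_2^T.
$$
The Jacobians in the three nonempty regions are $-I$ or $\operatorname{diag}(-5,-1)$. Hence (4) and (5) hold with $Q=I$ and $c=1$.

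Starting from $(\sqrt\epsilon,0)$, both the Filippov solution and the $\phi$-regularized solution stay on the line $x_2=0$. With $x_1=\sqrt\epsilon\,u$ and $u(0)=1$, they satisfy
$$
\dot u=-5u\qquad\text{and}\qquad\dot u=-u-4u^3,
$$
respectively. Neither equation contains $\epsilon$, so the maximal error is a positive constant times $\sqrt\epsilon$.

## 6. Conclusion

With two intersecting switching planes in $\mathbb R^3$, no sufficiently narrow blending preserves contraction for all contracting systems, and no scheme admits a convergence rate valid for all of them. Under the mode and jump conditions, every blending has a first-order error uniformly in time, provided that the manifolds are transversal. The jump condition thus supplies a robustness which contraction alone does not provide. The negative results do not exclude regularizations designed for the given vector fields. It also remains to determine the worst error of contracting planar systems, and whether $1/(n-2)$ is the smallest possible exponent for affine modes and two switching hyperplanes.

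## References

Alexander, J.C. and Seidman, T.I. (1998). Sliding modes in intersecting switching surfaces, I: Blending. *Houston J. Math.*, 24.

Dieci, L. and Elia, C. (2015). Piecewise smooth systems near a co-dimension 2 discontinuity manifold: can one say what should happen? arXiv:1508.02639.

Donchev, T. and Farkhi, E. (1998). Stability and Euler approximation of one-sided Lipschitz differential inclusions. *SIAM J. Control Optim.*, 36.

Dupuis, P. and Ishii, H. (1991). On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.*, 35.

Filippov, A.F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Fiore, D., Hogan, S.J., and di Bernardo, M. (2016). Contraction analysis of switched systems via regularization. *Automatica*, 73. arXiv:1507.07126.

Guglielmi, N. and Hairer, E. (2015). Classification of hidden dynamics in discontinuous dynamical systems. *SIAM J. Appl. Dyn. Syst.*, 14.

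Jeffrey, M.R. (2014). Dynamics at a switching intersection: hierarchy, isonomy, and multiple sliding. *SIAM J. Appl. Dyn. Syst.*, 13.

Kaklamanos, P. and Kristiansen, K.U. (2019). Regularization and geometry of piecewise smooth systems with intersecting discontinuity sets. arXiv:1909.09810.

Krejčí, P. and Vladimirov, A. (2001). Lipschitz continuity of polyhedral Skorokhod maps. *Z. Anal. Anwend.*, 20.

Lempio, F. and Veliov, V. (1998). Discrete approximations of differential inclusions. *Bayreuther Math. Schr.*, 54.

Liu, Z., Borchhardt, K., and Stursberg, O. (2025). Contraction analysis of Filippov solutions in multi-modal piecewise smooth systems. arXiv:2512.16345.

Lohmiller, W. and Slotine, J.-J.E. (1998). On contraction analysis for non-linear systems. *Automatica*, 34.

Sharifnassab, A. and Golestani, S.J. (2019). When do trajectories have bounded sensitivity to cumulative perturbations? arXiv:1905.11746.
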